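# The price of impurity in learning topics from dominant admixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

The TSVD algorithm of Bansal, Bhattacharyya and Kannan learns topics that have catchwords, provided each topic has weight at least $1-\delta$ in some of the documents. Its $l_1$ error is $O(\delta)$ per topic, however large the corpus. Assuming $\mathrm{NP}\ne\mathrm{RP}$, we determine how far this can be improved in polynomial time.

For recovering the topics, no efficient algorithm beats $\delta/(1-\delta)$, the error of a rescaled nearly pure document, by any constant factor. This holds even when the topics are unique, well conditioned, and statistically learnable to any accuracy from a corpus of polynomial size.

For the weaker task of finding any $k$ topics that fit the documents, there is a threshold in the total frequency $p_0$ of a topic's catchwords. The best efficiently attainable residual is $\Theta(\delta)$ if $p_0<1/2$ and $\Theta(\delta^2)$ if $p_0>1/2$. On long documents, a linear programming step after TSVD attains the quadratic rate. The lower bounds hold even without sampling noise.

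## 1 Introduction

A topic model explains each document as a convex combination of $k$ distributions over words. Finding these distributions is NP-hard in general, so provable algorithms need structure. Bansal, Bhattacharyya and Kannan [4] proposed that each document has a dominant topic, and that each topic has *catchwords* and a few *nearly pure* documents, in which its weight is at least $1-\delta$. Their algorithm, TSVD, then finds every topic to $l_1$ error $O(\delta)$.

This error does not shrink as the corpus grows, because TSVD ends by averaging nearly pure documents and inherits their impurity. Sometimes this is unavoidable, since two topic matrices can generate the same corpus. Two hopes remain. When the corpus does determine the topics, one might start from the output of TSVD and converge to them. When it does not, one might still find some $k$ topics that explain the documents as well as the true ones.

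Both are possible with exactly pure documents [1]. We show that both fail for every $\delta>0$, and we find what can be achieved instead.

**Our Contributions:** Put $\theta=\delta/(1-\delta)$. The parameters $\beta,\rho,p_0$ are those of [4] and are recalled in Section 3.1.

| Goal | Polynomial time, long documents | Impossible unless NP = RP |
|---|---|---|
| Error per topic, even for unique topics | $(1+O(\beta+\rho))\,\theta$ | $(1-\eta)\theta$, for every $\eta>0$ |
| The same, given a nearly pure document per topic | $\theta$ | $(1-\eta)\theta$, for every $\eta>0$ |
| Residual, $p_0<1/2$ | $O(\delta)$ | $c\delta$ |
| Residual, $p_0>1/2$ | $O(\delta^2)$ | $c\delta^2$ |

The lower bounds and the $O(\delta^2)$ algorithm are new. The hard instances satisfy the assumptions of [4]. The residual bounds hold even if the learner may use $(1+c)k$ topics.

**Problem Definition:** There are $d$ words, $k$ topics, and $s$ documents of $m$ words each. The topics are the columns $M_l$ of a stochastic $d\times k$ matrix $M$. Here *stochastic* means that every column is a probability vector. Document $j$ draws topic weights $W_j$ from a fixed distribution on the simplex, and then draws $m$ independent words from $P_j=MW_j$. We observe its vector $A_j$ of relative word frequencies.

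All vector norms are $l_1$ norms. Write $\operatorname{dist}(P,\hat M)$ for the distance from $P$ to the convex hull of the columns of $\hat M$. The *error* and the *residual* of $\hat M$ are
$$\operatorname{err}(\hat M)=\min_{\pi}\frac1k\sum_l\|\hat M_{\pi(l)}-M_l\|,\qquad \operatorname{res}(\hat M)=E\operatorname{dist}(P_j,\hat M),$$
where $\pi$ ranges over permutations. For the error, $\hat M$ may be any real $d\times k$ matrix. For the residual it must be stochastic. The true topics have residual $0$.

## 2 Previous Results

Vavasis [17] proved that exact nonnegative matrix factorization (NMF) is NP-hard. Arora, Ge, Kannan and Moitra [1] gave a stronger bound under the Exponential Time Hypothesis, and Shitov [13] gave a short combinatorial proof. Maximum likelihood for topic models is NP-hard [2], as are best approximations of very low rank [12, 16]. None of these results assumes catchwords or nearly pure documents.

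Exactly pure documents make NMF tractable [1], and anchor words do the same for topic models [2]. For robust versions [1, 11], the guarantees are at best linear in the perturbation. The latent simplex algorithms that followed TSVD [3, 5, 6] also return averages of data points, and so retain their impurity. A bias proportional to the impurity appears again in recent work on softmax mixtures [7]. The planted clique barrier noted in [5] concerns sampling noise, which plays no role in our lower bounds. Topics can be identifiable without pure documents [8], so identifiability alone does not settle our question.

We borrow several ideas. Counting factors through a pattern of zeros is the fooling set argument. Auxiliary factors that leave an entry undetermined appear in [13]. One of our gadgets enlarges the matrix of Thomas [14], which has rank 3 and nonnegative rank 4 and is also used in [13]. Copying one bit of a witness many times is a standard device for proving that witnesses are hard to approximate [10]. Our algorithm is one step of successive linear programming.

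The new part is to hide an assignment inside the impurity while all the nearly pure documents stay public, and to read it back at the exact scales $\delta$ and $\delta^2$.

## 3 Limits of Learning Topics from Dominant Admixtures

### 3.1 Assumptions: Catchwords and Dominant admixtures

Fix rational $\alpha,\beta,\rho,\delta,p_0\in(0,1)$ with
$$\beta+\rho\le(1-\delta)\alpha,\qquad \alpha+2\delta\le 1/2,\qquad \delta\le0.08. \tag{1}$$
The following assumptions are from [4].

**Dominant Topic.** In each document, one topic has weight at least $\alpha$ and every other topic has weight at most $\beta$. Each topic is dominant with probability at least $w_0$. Each topic has weight at least $1-\delta$ in at least an $\varepsilon_0w_0$ fraction of the documents.

**Catchwords.** There are disjoint sets of words $S_1,\dots,S_k$ with $\sum_{i\in S_l}M_{il}\ge p_0$. For $i\in S_l$ and $l'\neq l$,
$$M_{il'}\le\rho M_{il},\qquad m\delta^2\alpha M_{il}\ge 8\ln\frac{20}{\varepsilon_*w_0}. \tag{2}$$
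Here $\varepsilon_*$ is the accuracy parameter of [4]. Its reciprocal is polynomially bounded in $k$, $m$ and $1/\varepsilon_0$.

**No-Local-Min.** For each word $i$ and topic $l$, let $p(\zeta)$ be the probability that $i$ occurs $\zeta$ times in a document dominated by $l$. Then $p(\zeta)>\min(p(\zeta-1),p(\zeta+1))$ for $0<\zeta<m$. We exempt words that never occur in such documents, for which this would read $0>0$. The analysis in [4] uses only unimodality and is unaffected.

**Conditioning.** Let $\kappa\in[1,\infty]$ be the least number with $\|x\|\le\kappa\|Mx\|$ for all $x$. Summing the rows of $M$ over each $S_l$ and using the triangle inequality gives $\|Mx\|\ge(2p_0-1)\|x\|$. Hence
$$p_0>1/2\quad\Longrightarrow\quad\kappa\le1/(2p_0-1). \tag{3}$$

### 3.2 The lower bounds

Call a model *regular* if $d=O(k)$, $w_0=1/(2k)$, $\varepsilon_0=1/2$, and the three assumptions hold for every $m$ above a constant multiple of $\log k$.

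An *efficient learner* for regular models is a randomized algorithm running in time polynomial in $k$. It may draw documents of any length. A learner *with hints* is also given the exact distribution of $P_j$ and, for each topic $l$, a vector $Mw$ with $w$ in the simplex and $w_l\ge1-\delta$.

Hints make error $\theta$ trivial, since $Mw/(1-\delta)-M_l$ is nonnegative and has total mass $\theta$.

**Theorem 3.1 (Recovery).** *Let $p_0\le1-\theta$ and $\eta\in(0,1)$. There is a family of regular models with $\kappa\le2$ that has the following properties.*

*(a) Every stochastic $d\times k$ matrix $\hat M$ satisfies $\operatorname{err}(\hat M)\le O(k)\operatorname{res}(\hat M)$. In particular, the topics are unique. For any $\zeta>0$, exhaustive search finds them to error $\zeta$ with $m,s\le\operatorname{poly}(k/\zeta)$.*

*(b) Unless $\mathrm{NP}=\mathrm{RP}$, no efficient learner, even with hints, achieves error at most $(1-\eta)\theta$ with probability $2/3$ on every model in the family.*

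**Theorem 3.2 (Residual).** *There is a constant $c=c(\beta,\rho,p_0)>0$, independent of $\delta$, with the following property. Unless $\mathrm{NP}=\mathrm{RP}$, no efficient learner, even with hints and up to $(1+c)k$ topics, achieves either of the following with probability $2/3$:*

*(a) residual at most $c\delta$ on every regular model, if $p_0<1/2$;*

*(b) residual at most $c\delta^2$ on every regular model with $\kappa\le2$, for any $p_0<1$.*

### 3.3 A matching algorithm

Suppose we know both $M$ and $W$ to within $O(\delta)$. Then the equation $P=MW$ is linear in the two corrections, apart from their product, which is $O(\delta^2)$. TSVD supplies the estimate of $M$. If the topics are linearly independent, regression supplies the estimate of $W$.

**Linearized TSVD**

1. Run TSVD and call its output $M^0$.
2. For each document $j$, let $W_j^0$ minimize $\|A_j-M^0x\|$ over $x\in\mathbb R^k$.
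3. By linear programming, find stochastic $\hat M,\hat W$ such that, for all $l$ and $j$,
$$\|\hat M_l-M^0_l\|\le7\delta,\qquad\|\hat W_j-W_j^0\|\le13\delta,$$
$$\|A_j-\hat MW_j^0-M^0(\hat W_j-W_j^0)\|\le92\delta^2.$$
4. Return $\hat M$.

**Theorem 3.3.** *Suppose the three assumptions hold and $0<\xi\le p_0\delta/10$. Let $m\ge C(d+\log s)/\xi^2$ and $s\ge Cdk\log(3/\xi)/\xi^2$, where $C$ is an absolute constant. Let $s$ also meet the polynomial requirement of TSVD. Put*
$$\mu=(\beta+\rho)\frac{(1+\delta)^2}{(1-2\delta)^2},\qquad\delta'=\frac{\delta+2\xi/p_0}{1-\mu}.$$
*The following hold with high probability.*

*(a) $\operatorname{err}\big(M^0/(1-\delta')\big)\le(\delta'+\xi)/(1-\delta')$, and $\operatorname{res}(M^0)\le7\delta$.*

*(b) If $\xi\le p_0\delta^2/(2\kappa)$, then Step 3 is feasible and $\operatorname{res}(\hat M)\le200\delta^2$.*

For small $\xi$, the error in (a) is $(1+O(\beta+\rho))\theta$. So rescaled TSVD is optimal within that factor. In (b), the condition number affects only the size of the corpus. By (3), that size is polynomial for every fixed $p_0>1/2$.

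The lower bounds encode a satisfying assignment in an $O(\delta)$ part of the topics. In each nearly pure document, the impurity completes that part to a vector that does not depend on the assignment. The corpus can therefore be generated from the formula alone. We then show that any topics that fit the corpus reveal an assignment. Appendix A gives the constructions and lemmas, and Appendix B gives the proofs.

## Conclusion

The $O(\delta)$ error of TSVD is a computational barrier, and it persists when the corpus determines the topics. For fitting the corpus, linear independence improves $\delta$ to $\delta^2$ and no further. Catchwords guarantee this improvement when $p_0>1/2$ and do not when $p_0<1/2$.

Four questions remain open: the case $p_0=1/2$, the factor $1+O(\beta+\rho)$ for recovery without hints, the rate $\delta^2$ on short documents, and the power of many more than $k$ topics.

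## Appendix A. Line of Proof

### A.1 General Facts

A *formula* is a CNF formula in which each clause has at most three literals, on distinct variables, and each variable occurs in between one and five clauses. We use three known results.

**Theorem A.1** (PCP theorem, in the form given in [9]). *For some $\gamma_0>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a $\gamma_0$ fraction of the clauses.*

**Theorem A.2** ([15]). *If a randomized polynomial time algorithm finds the satisfying assignment of every uniquely satisfiable formula with probability $2/3$, then $\mathrm{NP}=\mathrm{RP}$.*

Our restrictions on formulas are harmless in Theorem A.2. Introducing a variable for each gate bounds the clause width. Replacing each variable by copies joined in a cycle of implications bounds the occurrences. Both steps preserve the number of solutions.

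**Theorem A.3** ([4], Lemmas B.9 and B.10). *Under the three assumptions and its sample size requirement, TSVD finds, with high probability, sets $J_l\supseteq S_l$ such that $M_{il'}\le\mu M_{il}$ for all $i\in J_l$ and $l'\ne l$.*

By definition, $M_l^0$ is the average of the $\lfloor\varepsilon_0w_0s/2\rfloor$ documents with the most mass on $J_l$. We also need a routine sampling bound.

**Lemma A.4.** *Let $m\ge C(d+\log s)/\xi^2$ and $s\ge Cdk\log(3/\xi)/\xi^2$. With high probability, $\|A_j-P_j\|\le\xi$ for all $j$, and every stochastic $d\times k$ matrix $\hat M$ satisfies*
$$\Big|\operatorname{res}(\hat M)-\frac1s\sum_j\operatorname{dist}(A_j,\hat M)\Big|\le4\xi.$$

### A.2 From a formula to a corpus

We identify each word with its unit vector, and write $V(i)$ for the entry of $V$ at word $i$. Vectors are given without normalization, and $\bar V=V/\|V\|$.

Set $g=\lceil3/\min(\beta,\rho)\rceil$. Choose a rational $\sigma>0$ with $1/(1+\sigma)\ge\max(p_0,3/4)$. Let $\tau=c_1\delta$ for a small rational $c_1>0$. The constant $c_1$, and the constants in $O(\cdot)$, depend only on $\beta,\rho,p_0$.

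Each construction gives every topic $l$ a *keyword* $i_l$ and a *profile* $N_l$. These will be its catchword and its nearly pure document. It also lists some *test* vectors. Each test $T$ receives a new word $f_T$, which forms an additional *filler* topic. A filler is its own keyword and profile. The number $k$ includes the fillers, and there are at most $k$ tests.

The word distribution $P$ of a document is drawn as follows.

- With probability $1/2$, choose $l\in[k]$ uniformly and put $P=\bar N_l$.
- Otherwise, choose a test $T$ and $\lambda\in[0,\beta]$ uniformly, and put $P=(1-\lambda)f_T+\lambda\bar T$.

The topics will depend on an assignment $(a_v)$. **The profiles and tests, and hence the corpus, depend only on the formula.**

**Slots and pads.** A *slot* $q$ consists of three words $e_{q0},e_{q1},b_q$. It comes with two *pad* topics
$$B_{qt}=e_{qt}+\sigma b_q\qquad(t=0,1).$$
The pad $B_{qt}$ has keyword $e_{qt}$ and is its own profile. Put
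$$o_q=e_{q0}+e_{q1}+\sigma b_q=e_{q0}+B_{q1}=e_{q1}+B_{q0}.$$

Every clause $q$ has a slot. The slots of a variable $v$ are those of its clauses, and $u_v=\sum_{q\ni v}o_q$. Let $h_{v,t}$ be the sum, over $q\ni v$, of $e_{q1}$ if setting $v=t$ satisfies $q$, and of $e_{q0}$ otherwise. Then:

> **(4)** The vector $u_v-h_{v,t}$ is a sum of pads, one from each slot of $v$. It includes $B_{q0}$ whenever $v=t$ satisfies $q$.

**Construction I (independent topics).** Each variable $v$ has three topics, with keywords $x_v,y_{v,0},y_{v,1}$. With $a=a_v$, they are
$$X_v=x_v+\tau h_{v,a},\qquad Y_{v,a}=y_{v,a},\qquad Y_{v,1-a}=y_{v,1-a}+\tau x_v+\tau^2h_{v,1-a}.$$
Their profiles are
$$\tilde X_v=x_v+\tau u_v,\qquad\tilde Y_{v,t}=y_{v,t}+\tau x_v+\tau^2h_{v,t}\quad(t=0,1).$$
There is one test for each variable and one for each clause:
$$D_v=y_{v,0}+y_{v,1}+\tau\tilde X_v,\qquad K_q=\sum_{v\in q}\tilde X_v-\tau B_{q0}.$$

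**Construction II (dependent topics, for $p_0<1/2$).** Each variable $v$ also gets a private slot, indexed by $v$, which does not enter $u_v$ or $h_{v,t}$. The variable has $4g$ keywords $x_{v,l}$, with $l\in\mathbb Z_4\times[g]$. For $l=(r,i)$, let the *parity* of $l$ be $r\bmod2$, and put
$$G_{v,l}=x_{v,l}+\frac1g\sum_{i'=1}^g x_{v,(r+1,i')}.$$
The $2g$ vectors $G_{v,l}$ of either parity have the same average, $H_v=\frac1{2g}\sum_lx_{v,l}$.

For $l$ of parity $p$, the topic and its profile are
$$X_{v,l}=G_{v,l}+\tau(e_{vp}+h_{v,a_v\oplus p}),\qquad\tilde X_{v,l}=G_{v,l}+\tau(e_{vp}+u_v).$$
The tests are, for $p,t\in\{0,1\}$,
$$Q_{v,p}=H_v+\tau(e_{vp}+u_v),\qquad R_{v,t}=H_v+\tau(o_v+h_{v,t}),\qquad K_q=\sum_{v\in q}Q_{v,0}-\tau B_{q0}.$$

**Construction III (copies of one bit).** Here we also require $\sigma\le\eta/4$, and constants may depend on $\delta$ and $\eta$.

Start from Construction I and choose a variable $v^*$. Give it a set $\Gamma$ of $g$ extra slots, which have no clause tests. For each $q\in\Gamma$, add $o_q$ to $u_{v^*}$ and $e_{qt}$ to $h_{v^*,t}$. Let $\theta'=\theta/(1+\sigma)$. For $r=1,\dots,k_1$, take a new keyword $z_r$ and define
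$$Z_r^t=(1-\theta')z_r+\frac{\theta'}g\sum_{q\in\Gamma}e_{q,1-t},\qquad\tilde Z_r=(1-\theta')z_r+\frac{\theta'}g\sum_{q\in\Gamma}o_q,$$
$$T_r=(1-\theta')z_r+\frac{\theta'}{g\tau}\Big(\tilde X_{v^*}-\tau\sigma\sum_{q\in\Gamma}b_q\Big).$$
The new topics are the $Z_r^t$ with $t=a_{v^*}$, and their profiles are the $\tilde Z_r$. The new tests $T_r$ all share a single filler. Take the least $k_1$ with $k_1\ge(1-\eta/4)k$.

In each construction, $k$ and $d$ are linear in the number of clauses. The following properties hold by inspection.

> **(K)** The keyword $i_l$ carries at least $1/3$ of the mass of $N_l$. For $l\ne l'$, either $N_l(i_{l'})=0$ or $N_{l'}(i_l)=0$.
>
> **(S)** Every profile and test has $O(1)$ words and norm $\Theta(1)$. In Constructions I and II, every word lies in $O(1)$ profiles and tests.

**Lemma A.5.** *If $(a_v)$ satisfies the formula, then the normalized topics generate the corpus, the model is regular, and the $\bar N_l$ are valid hints. In Constructions I and III, $\kappa\le2$.*

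### A.3 Reading an assignment from a good fit

The *checkpoints* are the vectors $\bar N_l$ and $(1-\beta/2)f_T+(\beta/2)\bar T$. Each is the mean of $P$ given one choice of profile or test, and each such choice has probability at least $1/(2k)$. Distance to a convex set is a convex function, so
$$\sum_{\text{checkpoints }C}\operatorname{dist}(C,\hat M)\le2k\operatorname{res}(\hat M). \tag{5}$$

The next lemma says that any matrix fitting most checkpoints has roughly the support pattern of the profiles.

**Lemma A.6.** *Let $0<\varepsilon<1/60$ and $\gamma\ge0$, with $\gamma=0$ in Construction III. Let $\hat M$ be stochastic with at most $(1+\gamma)k$ columns. Suppose $\operatorname{dist}(C,\hat M)\le\varepsilon$ for all but $2\gamma k$ checkpoints. Then there are nonnegative vectors $U_1,\dots,U_k$ with*
$$\operatorname{supp}U_l\subseteq\operatorname{supp}N_l,\qquad U_l(i_l)=1,\qquad\|U_l\|\le5,$$
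*such that all but $O(\gamma k)$ of the profiles and tests $V$ can be written as*
$$V=\sum_{l:\,V(i_l)>0}w_lU_l+O(\varepsilon),\qquad w_l\ge0. \tag{6}$$
*If $\gamma=0$, then also $\|\hat M_l-\bar U_l\|\le24\varepsilon$ for all $l$, after permuting the columns.*

Call a variable *good* if (6) holds for its profiles, for the pads of all its slots, and for its own tests ($D_v$, or the $Q_{v,p}$ and $R_{v,t}$). Call a clause *good* if its variables are good and (6) holds for $K_q$. Let $c_2>0$ be a sufficiently small constant.

**Lemma A.7.** *In Constructions I and III, let $\varepsilon\le c_2\tau^2$. There are values $a_v$ for the good variables that satisfy every good clause. For these values, the vectors $U$ belonging to a good variable $v$ are within $O(\varepsilon/\tau)$ of $X_v,Y_{v,0},Y_{v,1}$, respectively.*

**Lemma A.8.** *In Construction II, let $\varepsilon\le c_2\tau$. There are values $a_v$ for the good variables that satisfy every good clause.*

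## Appendix B. Proofs of Correctness

### B.1 The models are regular

**Proof of Lemma A.5.** We first express the profiles and tests through the topics. Below, "pads" means a nonnegative combination of pads.

In Construction I, with $a=a_v$, fact (4) gives
$$\tilde X_v=X_v+\text{pads},\qquad\tilde Y_{v,a}=Y_{v,a}+\tau X_v,\qquad\tilde Y_{v,1-a}=Y_{v,1-a},$$
$$D_v=Y_{v,0}+Y_{v,1}+\text{pads}.$$

In Construction II, $\tilde X_{v,l}=X_{v,l}+\text{pads}$. The test $Q_{v,p}$ is the average of the profiles of parity $p$. The test $R_{v,t}$ is the average of the topics of parity $t\oplus a_v$, plus $\tau$ times a private pad.

In both constructions, some variable $v$ satisfies the clause $q$. By (4), the expression for $\tilde X_v$, or for $Q_{v,0}$, contains the term $\tau B_{q0}$. Removing this term writes $K_q$ as a nonnegative combination of topics.

In Construction III, with $t=a_{v^*}$,
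$$\tilde Z_r=Z_r^t+\frac{\theta'}g\sum_{q\in\Gamma}B_{qt},\qquad T_r=Z_r^t+\frac{\theta'}{g\tau}X_{v^*}+\text{pads}.$$
After normalization, all these combinations are convex.

*Dominant Topic.* We have $\|Z_r^t\|=1$ and $\|\tilde Z_r\|=1+\theta=1/(1-\delta)$. So this profile gives weight exactly $1-\delta$ to its own topic, and weight $\delta/g\le\beta$ to each of $g$ pads.

In every other profile, the other topics have total weight $O(\tau)$. This is at most $\beta\delta$ for small $c_1$. In a test document, the filler has weight at least $1-\beta\ge\alpha$, and the other topics have total weight at most $\beta$.

Each topic is therefore nearly pure with probability at least $1/(2k)$. So we may take $w_0=1/(2k)$ and $\varepsilon_0=1/2$.

*Catchwords.* Take $S_l=\{i_l\}$. Every topic has norm in $[1,3]$. The word $z_r$ occurs in only one topic. Every other keyword has entry $1$ in its own topic and at most $\max(\tau,1/g)\le\rho/3$ in the others. This gives the first inequality in (2).

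After normalization, the keyword has mass $1$ in a filler and $1/(1+\sigma)$ in a pad. It has mass $1-O(\tau)$ in $X_v$ and $Y_{v,t}$, mass $1/2-O(\tau)$ in $X_{v,l}$, and mass $1-\theta'$ in $Z_r^t$. For small $c_1$, each of these is at least $p_0$. The second inequality in (2) then holds for all $m$ above a constant multiple of $\log k$.

In Constructions I and III, each keyword mass is also at least $3/4$. So (3) gives $\kappa\le2$.

*No-Local-Min.* A topic that is not a filler dominates only one vector $P$. The count of a word in its support is a nondegenerate binomial, which is strictly log-concave.

Now consider a filler. The count of a word of one of its tests is a mixture of a point mass at $0$ and distributions proportional to
$$\int_0^u\binom m\zeta p^\zeta(1-p)^{m-\zeta}\,dp=\frac{\Pr(\mathrm{Bin}(m+1,u)>\zeta)}{m+1},\qquad0<u<1.$$
Such a mixture is strictly decreasing in $\zeta$. In the same way, the distribution of the count of the filler word is strictly increasing. ∎

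### B.2 Locating the fitted topics

**Proof of Lemma A.6.** Call a checkpoint *fitted* if its distance is at most $\varepsilon$.

Suppose $\bar N_l$ is fitted by $\hat Mw$. Let $\mathrm{out}_t$ be the mass of $\hat M_t$ outside $\operatorname{supp}N_l$. By (K),
$$\sum_tw_t\hat M_t(i_l)\ge\tfrac13-\varepsilon,\qquad\sum_tw_t\,\mathrm{out}_t\le\varepsilon.$$
So some column $t$ satisfies
$$\hat M_t(i_l)-\frac{\mathrm{out}_t}{12\varepsilon}\ge\frac13-\varepsilon-\frac1{12}\ge\frac15.$$
Assign this column to $l$. It has $\hat M_t(i_l)\ge1/5$ and $\mathrm{out}_t\le12\varepsilon<1/5$. By the second part of (K), no column is assigned to two topics.

Let $U_l$ be the assigned column, restricted to $\operatorname{supp}N_l$ and scaled so that $U_l(i_l)=1$. If $\bar N_l$ is not fitted, let $U_l$ be the unit vector $i_l$.

At least $(1-2\gamma)k$ columns are assigned, so at most $3\gamma k$ are unassigned. Call a checkpoint *spoiled* if some unassigned column has at least half its mass on the support of that checkpoint.

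If $\gamma=0$, no checkpoint is spoiled. Otherwise, by (S), some $\Delta=O(1)$ bounds both the number of words in a checkpoint and the number of checkpoints containing a word. A column that spoils $C$ has mass at least $1/(2\Delta)$ on some word of $C$, and it has at most $2\Delta$ such words. So at most $6\Delta^2\gamma k$ checkpoints are spoiled.

Let $C$ be fitted by $\hat Mw$ and not spoiled. Consider the unassigned columns, together with the columns assigned to topics $l$ with $C(i_l)=0$. Each has mass at least $1/5$ outside $\operatorname{supp}C$, so their total weight is at most $5\varepsilon$. Delete them. Then restrict each remaining column to the support of its profile, which costs at most $12\varepsilon$ more. This proves (6) for $C$, with error $18\varepsilon$.

If $C$ comes from a test $T$, delete the coordinate $f_T$, which occurs only in the $U$ of the filler. In either case, rescaling by $O(1)$ gives (6) for the profile or test.

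If $\gamma=0$, every column is assigned. Restricting and renormalizing moves it by at most $24\varepsilon$. ∎

We will use three consequences of (6).

- Reading (6) at $i_l$ gives $w_l\le V(i_l)+O(\varepsilon)=O(1)$. If no other vector in the sum contains $i_l$, then $w_l=V(i_l)+O(\varepsilon)$.
- A pad $B$ contains only its own keyword. If (6) holds for $B$, then $U_B=B+O(\varepsilon)$, and we may replace $U_B$ by $B$ throughout.
- If $V(b_q)=0$, then such pads of slot $q$ have coefficient $O(\varepsilon)$ in $V$, because all terms are nonnegative.

### B.3 Independent topics

**Proof of Lemma A.7.** Fix a good variable and drop the index $v$. Equation (6) gives numbers $\lambda_0,\lambda_1\ge0$ with
$$\tilde X=U_X+\text{pads}+O(\varepsilon), \tag{7}$$
$$\tilde Y_t=U_{Y_t}+\lambda_tU_X+O(\varepsilon), \tag{8}$$
$$D\ge U_{Y_0}+U_{Y_1}-O(\varepsilon)\quad\text{in each coordinate}. \tag{9}$$
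There are no pads in (8) because $\tilde Y_t$ contains no word $b_q$.

At the word $x$, equation (8) says $U_{Y_t}(x)=\tau-\lambda_t+O(\varepsilon)$. Since $D(x)=\tau$, inequality (9) gives
$$\lambda_0+\lambda_1\ge\tau-O(\varepsilon). \tag{10}$$
Choose $a$ with $\lambda_a\ge\tau/3$. By (8), $U_X$ has mass $O(\varepsilon/\tau)$ outside the support of $\tilde Y_a$.

Take a slot $q$ of the variable. Let $e$ be the one of $e_{q0},e_{q1}$ that occurs in $h_a$, and let $e'$ be the other. Let $\pi$ and $\pi'$ be the coefficients of their pads in (7). Read (7) at three words:

- At $e'$, it gives $\pi'=\tau+O(\varepsilon/\tau)$.
- At $b_q$, it gives $\pi+\pi'\le\tau+O(\varepsilon)$, so $\pi=O(\varepsilon/\tau)$.
- At $e$, it then gives $U_X(e)=\tau+O(\varepsilon/\tau)$.

Hence
$$U_X=x+\tau h_a+O(\varepsilon/\tau). \tag{11}$$

Since $\varepsilon\le c_2\tau^2$, we have $U_X(e)\ge\tau/2$. But $\tilde Y_{1-a}(e)=0$, so (8) forces $\lambda_{1-a}=O(\varepsilon/\tau)$. Now (10) and $U_{Y_a}(x)\ge0$ give $\lambda_a=\tau+O(\varepsilon/\tau)$. Substituting in (8) yields
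$$U_{Y_a}=y_a+O(\varepsilon/\tau),\qquad U_{Y_{1-a}}=\tilde Y_{1-a}+O(\varepsilon/\tau).$$

Finally, let $q$ be a good clause with $r$ literals. In (6) for $K_q$, each $U_{X_v}$ with $v\in q$ has coefficient $1+O(\varepsilon)$. If all $r$ literals were false, then (11) at the word $e_{q0}$ would give
$$(r-1)\tau=K_q(e_{q0})\ge r\tau-O(\varepsilon/\tau).$$
This is impossible for small $c_2$. ∎

### B.4 Dependent topics

**Proof of Lemma A.8.** Fix a good variable $v$ and put $\omega=\varepsilon/\tau\le c_2$. Let $U$ be the matrix whose columns are its $4g$ vectors $U_l$. Let $\hat G$ be the restriction of $U$ to the words $x_{v,l}$. No other $U_l$ contains these words. Let $G$ be the $4g\times4g$ matrix with columns $G_{v,l}$.

If $Gy=0$, then each entry of $y$ in group $r+1$ equals minus the mean of $y$ over group $r$. So $y$ is constant on each group and alternates in sign. Hence $G$ has rank $4g-1$.

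Applying (6) to the profiles gives $G=\hat G\Lambda+O(\varepsilon)$ for a matrix $\Lambda$ with bounded entries. It follows that the second smallest singular value of $\hat G$ is $\Omega(1)$. Let $\nu$ be a right singular vector for the smallest one.

Let $V$ range over the tests $Q_{v,0},Q_{v,1},R_{v,0},R_{v,1}$ and the tests of the good clauses containing $v$. Let $w^V$ be the vector of coefficients of the columns of $U$ in (6), and put $F^V=Uw^V$. Then $0\le F^V\le V+O(\varepsilon)$ in each coordinate.

All these tests equal $H_v$ on the words $x_{v,l}$. So $\hat G(w^V-w^{V'})=O(\varepsilon)$ for any two of them, and $w^V-w^{V'}$ is within $O(\varepsilon)$ of a multiple of $\nu$. Thus, for some scalar $\lambda_{V,V'}$,
$$F^V-F^{V'}=\lambda_{V,V'}\,U\nu+O(\varepsilon). \tag{12}$$
In words, the vectors $F^V$ lie close to one line.

Define $\phi(V)=F^V(e_{v1})/\tau$. For each clause $q\ni v$, define $\psi_q(V)=F^V(e_{q0})/\tau$. The test $Q_{v,p}$ does not contain $b_v$, and $R_{v,t}$ does not contain $b_q$. Therefore
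$$\phi(Q_{v,p})=p+O(\omega),\qquad0\le\psi_q(Q_{v,p})\le1+O(\omega),$$
$$\psi_q(R_{v,t})=h_{v,t}(e_{q0})+O(\omega),\qquad0\le\phi(R_{v,t})\le1+O(\omega).$$

Apply (12) to $Q_{v,1}$ and $Q_{v,0}$. The coordinate $\phi$ changes by $1+O(\omega)$, while $\psi_q$ changes by at most $1+O(\omega)$. Hence
$$|(U\nu)(e_{q0})|\le(1+O(\omega))\,|(U\nu)(e_{v1})|.$$
By (12) again, every pair $V,V'$ satisfies
$$|\psi_q(V)-\psi_q(V')|\le|\phi(V)-\phi(V')|+O(\omega). \tag{13}$$

For the pair $R_{v,0},R_{v,1}$, the left side of (13) is $1+O(\omega)$. Both values of $\phi$ lie in $[0,1+O(\omega)]$, so one of them is $O(\omega)$. Choose $a_v$ with $\phi(R_{v,a_v})=O(\omega)$.

The test of a good clause $q\ni v$ does not contain $e_{v1}$, so $\phi(K_q)=O(\omega)$. Now (13) gives
$$\psi_q(K_q)=h_{v,a_v}(e_{q0})+O(\omega).$$
Suppose all $r$ literals of $q$ were false. Adding the contributions of its variables to (6) at $e_{q0}$ would give $(r-1)\tau\ge r\tau-O(\varepsilon)$. This is impossible for small $c_2$. ∎

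### B.5 The reductions

**Proof of Theorem 3.2.** For (a), use Construction II with $\varepsilon=c_2\tau$. For (b), use Construction I with $\varepsilon=c_2\tau^2$. Let $\gamma>0$ be a small constant.

Given a formula, we can compute the hints. We can also sample documents in polynomial time, up to exponentially small statistical error. Run the learner for its time bound. Accept if its output is stochastic, has at most $(1+\gamma)k$ columns, and is within $\varepsilon$ of all but $2\gamma k$ checkpoints. The distances are computed by linear programming.

Suppose the formula is satisfiable. Then the model is regular by Lemma A.5. By (5), any output with at most $(1+\gamma)k$ columns and residual at most $\gamma\varepsilon$ is accepted.

Conversely, suppose we accept. By Lemma A.6, equation (6) fails for only $O(\gamma k)$ vectors. Each of them affects $O(1)$ clauses, and $k$ is linear in the number of clauses. By Lemma A.7 or A.8, some assignment satisfies all but an $O(\gamma)$ fraction of the clauses. Choose $\gamma$ so that this fraction is below $\gamma_0$.

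A learner as in the theorem, with $c=\gamma c_2c_1^2$, would therefore place the problem of Theorem A.1 in RP. ∎

**Proof of Theorem 3.1.** The family consists of Construction III applied to all uniquely satisfiable formulas, with all choices of $v^*$. By Lemma A.5, these models are regular and have $\kappa\le2$.

(a) Take any $\varepsilon>2k\operatorname{res}(\hat M)$. It suffices to show that $\operatorname{err}(\hat M)=O(\varepsilon)$. The error is at most $2$, so we may assume $\varepsilon\le c_2\tau^2$.

By (5), Lemma A.6 applies with $\gamma=0$, and all variables and clauses are good. The assignment from Lemma A.7 satisfies the formula, so it is the unique one. Thus the vectors $U$ of the pads, the fillers, the $X_v$ and the $Y_{v,t}$ are within $O(\varepsilon)$ of the true topics.

It remains to treat the topics $Z_r^t$, where $t=a_{v^*}$. The test $T_r$ contains no $b_q$ with $q\in\Gamma$. So on $z_r$ and the slots in $\Gamma$, equation (6) reads
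$$T_r=(1-\theta')U_{Z_r}+\frac{\theta'}{g\tau}U_{X_{v^*}}+O(\varepsilon).$$
These words cover the support of $U_{Z_r}$. Together with (11), this gives $(1-\theta')U_{Z_r}=Z_r^t+O(\varepsilon)$. The last assertion of Lemma A.6 now gives $\operatorname{err}(\hat M)=O(\varepsilon)$.

For exhaustive search, minimize $\sum_j\operatorname{dist}(A_j,\hat M)$ over a $\xi$-net of stochastic matrices. By Lemma A.4, the result has residual at most $9\xi$. Take $\xi$ to be a small multiple of $\zeta/k$.

(b) For $t\in\{0,1\}$, let $\operatorname{cost}(t)$ be the least total distance of a matching of $Z_1^t,\dots,Z_{k_1}^t$ to distinct columns of $\hat M$. It can be computed in polynomial time.

The two optimal matchings share at least $2k_1-k\ge(1-\eta/2)k$ columns. Also $\|Z_r^0-Z_{r'}^1\|\ge2\theta'$ for all $r,r'$. The triangle inequality gives
$$\operatorname{cost}(0)+\operatorname{cost}(1)\ge2\theta k\,\frac{1-\eta/2}{1+\eta/4}>2(1-\eta)\theta k.$$
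If $\operatorname{err}(\hat M)\le(1-\eta)\theta$, then $\operatorname{cost}(a_{v^*})\le(1-\eta)\theta k$. So $a_{v^*}$ is the value with the smaller cost.

For a formula with $n$ variables, run the learner $O(\log n)$ times for each choice of $v^*$ and take majorities. This finds the satisfying assignment with probability at least $2/3$. Theorem A.2 then gives $\mathrm{NP}=\mathrm{RP}$. ∎

### B.6 The algorithm

**Proof of Lemma A.4.** The norm $\|A_j-P_j\|$ is twice the largest deviation on a set of words. Hoeffding's inequality, with a union bound over the $2^d$ sets and the $s$ documents, gives the first claim.

For the second, measure the distance between two matrices by the largest distance between corresponding columns. The stochastic matrices have a $\xi$-net of size at most $(3/\xi)^{dk}$. The function $\operatorname{dist}(P,\hat M)$ lies in $[0,2]$ and is 1-Lipschitz in each argument.

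By Hoeffding's inequality, its average over the $P_j$ is within $\xi$ of its mean at every point of the net. Passing to the net costs $2\xi$, and replacing $P_j$ by $A_j$ costs $\xi$. ∎

**Proof of Theorem 3.3.** Assume the conclusions of Theorem A.3 and Lemma A.4. By (1),
$$\beta+\rho\le\tfrac12(1-\delta)(1-4\delta)\le\tfrac12(1-\delta)(1-2\delta)^2.$$
So $\mu\le(1+\delta)/2\le0.54$, and $\delta'\le3\delta<1/4$.

(a) Let $p\ge p_0$ be the mass of $M_l$ on $J_l$. Every document that is nearly pure for $l$ has observed mass at least $(1-\delta)p-\xi$ on $J_l$. The same therefore holds for every document $j$ that TSVD averages into $M_l^0$. For such a document,
$$(1-\delta)p-2\xi\le\sum_{i\in J_l}P_j(i)\le p\big(W_{lj}+\mu(1-W_{lj})\big).$$
This gives $W_{lj}\ge1-\delta'$. Averaging, we obtain a stochastic $k\times k$ matrix $L$ with
$$L_{ll}\ge1-\delta',\qquad\|M_l^0-ML_l\|\le\xi. \tag{14}$$
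The vector $ML_l/(1-\delta')-M_l$ is nonnegative and has mass $\delta'/(1-\delta')$. This proves the bound on the error. Also $\|M_l^0-M_l\|\le2\delta'+\xi\le7\delta$, which proves the bound on the residual.

(b) By (14), $\|(L-I)x\|\le2\delta'\|x\|\le\|x\|/2$ for all $x$. So $L$ is invertible, and
$$\|M^0x\|\ge\Big(\frac1{2\kappa}-\xi\Big)\|x\|\ge\frac{\|x\|}{4\kappa}.$$
Let $x_j=L^{-1}W_j$. Then
$$\|x_j\|\le2,\qquad\|x_j-W_j\|\le4\delta'\le12\delta,\qquad\|A_j-M^0x_j\|\le3\xi.$$
Since $W_j^0$ fits $A_j$ at least as well as $x_j$ does, $\|W_j^0-x_j\|\le4\kappa\cdot6\xi\le\delta$. Hence $\|W_j^0-W_j\|\le13\delta$.

For any $\hat M$ and $\hat W$,
$$\hat M\hat W_j-\big[\hat MW_j^0+M^0(\hat W_j-W_j^0)\big]=(\hat M-M^0)(\hat W_j-W_j^0).$$
Under the first two constraints of Step 3, the right side has norm at most $91\delta^2$. The true pair $(M,W)$ meets those two constraints, and $\|A_j-MW_j\|\le\xi\le\delta^2$. So it meets the third as well, and the program is feasible.

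By the same identity, every feasible pair has $\|A_j-\hat M\hat W_j\|\le183\delta^2$ for all $j$. Lemma A.4 now gives $\operatorname{res}(\hat M)\le183\delta^2+4\xi\le200\delta^2$. ∎
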